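\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}

\newcommand{\All}{\mathscr{S}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Stask}{\mcS_{\mathrm{task}}}
\newcommand{\Ssub}{\mcS_{\mathrm{subopt}}}
\newcommand{\Sred}{\All_{\mathrm{reduced}}}
\newcommand{\Skeep}{\All_{\mathrm{keep}}}
\newcommand{\Suse}{\All_{\mathrm{useful}}}
\newcommand{\Saware}{\All_{\mathrm{sit\text{-}aware}}}
\newcommand{\ktrust}{k_{\mathrm{trust}}}
\DeclareMathOperator{\spn}{span}

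\title{Sensor reduction for user-interface design:\\
a counterexample, and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Vinod, Thorpe, Olaniyi, Summers, and Oishi (arXiv:2004.07176) on user-interface design for LTI systems. It asserts that situation awareness depends only on those sensors whose subspace meets the task subspace nontrivially. The theorem cannot be proved as stated: it fails for a system with two states and three sensors. We prove the same conclusion, for every system and task in their model, with a possibly larger set of sensors that is computed from linear equations. The proof takes a few lines and involves no dimension counting. When the sensor subspaces are spanned by subsets of one basis, our set equals the original one, and we obtain the original statement. We also compute the least enlargement of the original set that makes the statement true, at a cost exponential in the size of the enlarged set. Either correction restores the optimality and suboptimality guarantees for interface design.
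\end{abstract}

\noindent\textbf{Keywords:} User-interface design $\cdot$ situation awareness $\cdot$ sensor selection $\cdot$ subspace arrangements

\section{Introduction}

\emph{Situation awareness} is an operator's grasp of what a system is doing and what it is about to do \cite{Endsley}. For linear dynamics it can be modeled as an observability condition: the displayed signals and their unforced derivatives must determine the quantities that define the task \cite{EO11,ACC16}. Vinod, Thorpe, Olaniyi, Summers, and Oishi \cite{V} seek the smallest display that meets this condition and also suits the operator's trust in the automation. To avoid searching over all displays, they first set aside each sensor that, taken alone, reveals nothing about the task. Their main theorem \cite[Thm.~1]{V} asserts that this step loses nothing.

However, two sensors that reveal nothing separately may reveal everything together, and the theorem is false in general. We therefore do not prove it as stated. We keep its hypotheses and its conclusion, and change the rule by which a sensor is set aside.

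Sensor selection has been studied through submodularity \cite{Summers}, and through functional observability when only part of the state is of interest \cite{Montanari}. Commault, Dion, and Trinh \cite{CDT} classify sensors as useful or useless for the observability of structured systems, and we borrow that notion. The work closest to ours is \cite{V} itself, from which we take the model and the design algorithms. We know of no other proof or earlier correction of its theorem. All our references to \cite{V} concern the arXiv text of April 2020; we have not examined any journal version.

Our tools have classical sources. The obstruction is that the lattice of subspaces is not distributive, a phenomenon studied by Dedekind \cite{Dedekind}. Certifying redundancy by a structure-preserving self-map is the idea behind the query minimization of Chandra and Merlin \cite{CM}, and we use a linear version of it. Our treatment of relative degree one is an instance of matroid connectivity \cite{Whitney,Lehman}. Our enumeration procedure adapts the standard search for relevant variables of a Boolean function by membership queries \cite{Damaschke,BC}, and the greedy estimate is due to Wolsey \cite{Wolsey}.

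\emph{This paper contributes 1) counterexamples to \cite[Thm.~1]{V}, 2) a corrected theorem with a short proof, valid throughout the model of \cite{V}, which gives the original statement when the sensor subspaces are spanned by subsets of one basis, and 3) a procedure that decides whether the original statement holds for a given instance, and otherwise adds the fewest sensors that make it hold.} None of our proofs relies on a result of \cite{V}.

Section~\ref{sec:prelim} states the model and gives the basic counterexample. Section~\ref{sec:design} proves the corrected theorem and derives its consequences, and Section~\ref{sec:impl} treats computation. Section~\ref{sec:app} examines power grid models, and Section~\ref{sec:conc} concludes.

\section{Preliminaries and problem statement}
\label{sec:prelim}

Let $\dot x=Ax+Bu$ be an LTI system with state $x\in\mathbb{R}^n$. A \emph{sensor} is a vector $s\in\mathbb{R}^n$, which we identify with the linear form $s^\top x$. We are given a finite set $\All$ of sensors and a subset $\Stask\subseteq\All$ that describes the task. An \emph{interface} is any subset $\mcS\subseteq\All$. As in \cite{V}, each sensor has a relative degree $\gamma(s)$, the least $j\geq1$ with $s^\top A^{j-1}B\neq0$. We write
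\begin{equation}
\V_s=\spn\{s,A^\top s,\ldots,(A^\top)^{\gamma(s)-1}s\},\qquad
\V_\mcS=\sum_{s\in\mcS}\V_s,\qquad \W=\V_{\Stask},
\end{equation}
with $\V_\emptyset=\{0\}$. The space $\V_\mcS$ is denoted $\mathcal{R}(T_\mcS)$ in \cite{V}, and $\Gamma(\mcS)=\dim\V_\mcS$ is the \emph{user information index}.

\begin{defn}[\textbf{Aware interface}]
An interface $\mcS$ is \emph{aware} if $\Gamma(\mcS\cup\Stask)=\Gamma(\mcS)$, or equivalently if $\W\subseteq\V_\mcS$. The family of aware interfaces is $\Saware$.
\end{defn}

For an integer trust parameter $1\leq\ktrust\leq\Gamma(\All)$, the design problem \cite[(15)]{V} is
\begin{equation}\label{eq:design}
\underset{\mcS\subseteq\All}{\mathrm{minimize}}\quad|\mcS|
\qquad\text{subject to}\quad\mcS\in\Saware,\quad\Gamma(\mcS)\geq\ktrust.
\end{equation}

\begin{defn}[\textbf{Lossless set}]
A set $\K\subseteq\All$ is \emph{lossless} if
\begin{align}
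\Saware&=\{\mcS\subseteq\All:\ \mcS\cap\K\text{ is aware}\}\label{eq:loss1}\\
&=\{\mcP\cup\mcQ:\ \mcP\subseteq\K\text{ is aware},\ \mcQ\subseteq\All\setminus\mcP\}.\label{eq:loss2}
\end{align}
\end{defn}

Supersets of aware interfaces are aware. Hence the two right-hand sides always coincide, and are always contained in $\Saware$. Only the reverse inclusion is at issue. In this language, \cite[Thm.~1]{V} asserts that
\begin{equation}\label{eq:red}
\Sred=\{s\in\All:\ \V_s\cap\W\neq\{0\}\}
\end{equation}
is lossless; \eqref{eq:loss1} and \eqref{eq:loss2} with $\K=\Sred$ are its equations (12) and (13).

\medskip
\noindent\emph{Illustrative example}: Two carts move on a line under velocity control, $\dot p_1=u_1$ and $\dot p_2=u_2$, and the operator must keep them apart. The sensors are the positions $s_1=p_1$ and $s_2=p_2$, and the gap $s_g=p_1-p_2$, with $\Stask=\{s_g\}$. All relative degrees are one, so the sensor subspaces are three distinct lines in the plane, and $\Sred=\{s_g\}$. The interface $\{s_1,s_2\}$ spans the plane and is aware. Its intersection with $\Sred$ is empty, and is not aware. \emph{Thus \cite[Thm.~1]{V} is false.}\hfill$\square$

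\begin{prob}\label{prob:one}
Find an efficiently computable set of sensors that is always lossless, and give conditions under which it equals $\Sred$.
\end{prob}

\begin{prob}\label{prob:two}
Given a system and a task, find the smallest lossless set that contains $\Sred$.
\end{prob}

\section{User-interface design on a reduced sensor set}
\label{sec:design}

\subsection{Limits of the pairwise test}

The proof in the appendix of \cite{V} computes the dimension of a sum of three subspaces by inclusion--exclusion. For the three lines of the illustrative example, that formula gives $3$ instead of $2$. Claim~1 of the same proof, that $\V_\mcQ\cap\W=\{0\}$ for $\mcQ\subseteq\All\setminus\Sred$, fails with it. The effect on the design can be large.

\begin{prop}[\textbf{Cost of the pairwise test}]\label{prop:gap}
For each $r\geq2$, there is an instance with $2r$ states in which a two-sensor interface is feasible for \eqref{eq:design} at every trust level, whereas $|\mcS|\geq r$ whenever $\mcS\cap\Sred$ is aware.
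\end{prop}
\begin{proof}
Take two chains of integrators,
\[
\dot a_i=a_{i+1},\quad \dot b_i=b_{i+1}\quad(1\leq i<r),\qquad \dot a_r=u_1,\quad\dot b_r=u_2.
\]
Let $\Stask$ consist of $t_i=(a_i-b_i)+(a_r-b_r)$ for $1\leq i\leq r$, and let $\All=\Stask\cup\{a_1,b_1\}$. The $t_i$ have relative degree one, and form a basis of $\W=\spn\{a_1-b_1,\ldots,a_r-b_r\}$. Both $\V_{a_1}=\spn\{a_1,\ldots,a_r\}$ and $\V_{b_1}=\spn\{b_1,\ldots,b_r\}$ meet $\W$ trivially. So $\Sred=\Stask$, and no proper subset of it is aware. On the other hand, $\V_{\{a_1,b_1\}}=\mathbb{R}^{2r}$.
\end{proof}

On these instances, Algorithms~2 and~3 of \cite{V} exceed the optimum of \eqref{eq:design} by a factor of at least $r/2$. Their guarantees, optimality and a factor $1+\log\Gamma(\All)=1+\log 2r$ respectively, are stated for a reformulation \cite[(16)]{V} that rests on the theorem. They do not carry over to \eqref{eq:design}.

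\subsection{Situation awareness via masks}

We set a sensor aside when some linear map annihilates its subspace, fixes the task subspace pointwise, and maps every sensor subspace into itself.

\begin{defn}[\textbf{Mask}]
A \emph{mask} is a linear map $M:\mathbb{R}^n\to\mathbb{R}^n$ such that $Mw=w$ for all $w\in\W$, and $M\V_s\subseteq\V_s$ for all $s\in\All$. It \emph{erases} $s$ if $M\V_s=\{0\}$. We denote by $\Skeep$ the set of sensors that no mask erases.
\end{defn}

\begin{thm}[\textbf{Corrected reduction}]\label{thm:main}
For every system, sensor set, and task, $\Skeep$ is lossless. Moreover, for every $\mcS\subseteq\All$,
\begin{equation}\label{eq:main}
\W\cap\V_\mcS=\W\cap\V_{\mcS\cap\Skeep}.
\end{equation}
\end{thm}
\begin{proof}
Suppose that a mask $M$ erases $s$. For any interface $\mcS$ and any $w\in\W\cap\V_\mcS$,
\[
w=Mw\in\sum_{s'\in\mcS}M\V_{s'}\subseteq\V_{\mcS\setminus\{s\}}.
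\]
So deleting $s$ from $\mcS$ does not change $\W\cap\V_\mcS$. Deleting the sensors outside $\Skeep$ one after another gives \eqref{eq:main}. In particular, $\V_\mcS$ contains $\W$ if and only if $\V_{\mcS\cap\Skeep}$ does.
\end{proof}

Since $\Gamma(\mcS\cup\Stask)-\Gamma(\mcS)=\dim\W-\dim(\W\cap\V_\mcS)$, equation \eqref{eq:main} also gives the stronger identity sought in the proof in \cite{V},
\[
\Gamma(\mcS\cup\Stask)-\Gamma(\mcS)=\Gamma(\mcP\cup\Stask)-\Gamma(\mcP),
\qquad\text{now with }\mcP=\mcS\cap\Skeep.
\]

\begin{corr}[\textbf{Recovery of the original statement}]\label{corr:orig}
We always have $\Sred\subseteq\Skeep$. The two sets are equal, and so \cite[Thm.~1]{V} holds as stated, if either
\begin{enumerate}
\item[a)] there is a basis of $\mathbb{R}^n$ such that each $\V_s$ is spanned by a subset of it, or
\item[b)] $\V_{\Sred}\cap\V_{\All\setminus\Sred}=\{0\}$.
\end{enumerate}
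\end{corr}
\begin{proof}
A mask fixes $\V_s\cap\W$ pointwise, so it erases no member of $\Sred$. For equality, we give one mask that erases all the other sensors.

In case a), fix the basis vectors that lie in $\W$, and send the others to zero. The fixed vectors span $\W$, and each $\V_s$ is mapped into itself. If $s\notin\Sred$, no basis vector in $\V_s$ lies in $\W$, so $s$ is erased.

In case b), project onto $\V_{\Sred}$ along a complement that contains $\V_{\All\setminus\Sred}$. This fixes $\V_s$ for $s\in\Sred$ and annihilates it otherwise. It fixes $\W$ because $\Stask\subseteq\Sred$.
\end{proof}

Case a) covers the robot example of \cite[Sec.~2]{V}, whose sensor subspaces are coordinate subspaces.

\subsection{The smallest lossless set}

Call a sensor \emph{useful} if it belongs to an aware interface that is minimal under inclusion. Let $\Suse$ be the set of useful sensors.

\begin{lem}\label{lem:useful}
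A set $\K\subseteq\All$ is lossless if and only if $\Suse\subseteq\K$.
\end{lem}
\begin{proof}
If $\K$ is lossless and $\mcS$ is a minimal aware interface, then $\mcS\cap\K$ is aware, so $\mcS\subseteq\K$. Conversely, any aware $\mcS$ contains a minimal aware interface, which lies in $\mcS\cap\K$ if $\Suse\subseteq\K$.
\end{proof}

\begin{prop}[\textbf{Sharpness for relative degree one}]\label{prop:one}
Suppose that $\gamma(s)=1$ for all $s\in\All$. Then $\Skeep=\Suse$, and \cite[Thm.~1]{V} holds if and only if condition b) of Corollary~\ref{corr:orig} does.
\end{prop}

Appendix~\ref{app:one} contains the proof. With higher relative degrees, $\Skeep$ can be larger than necessary. In the illustrative example, replace the dynamics of the first cart by $\ddot p_1=u_1$, and take $\Stask=\{s_1\}$. Only $s_1$ reveals $\dot p_1$, so $\Sred=\{s_1\}$ is lossless. However, $\W\cap\V_{\{s_2,s_g\}}=\spn\{p_1\}$ drops to $\{0\}$ when either sensor is deleted, so $\Skeep=\All$ by \eqref{eq:main}. Section~\ref{sub:least} removes this excess by enumeration.

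\subsection{Guarantees for the design problem}

The design algorithms of \cite{V} can be run on any lossless set $\K$. For each aware $\mcP\subseteq\K$, start from $\mcP$ and repeatedly add a sensor that increases $\Gamma$ the most, until $\Gamma\geq\ktrust$. Let $\Ssub$ be a smallest interface obtained in this way. Let $\delta$ be the least value of $\ktrust-\Gamma$ that occurs just before the last step of a run, with $\delta=\ktrust$ if no run takes a step. Thus $1\leq\delta\leq\ktrust$.

\begin{prop}[\textbf{Restored guarantees}]\label{prop:design}
Let $\K$ be lossless, and let $\mcS^\ast$ be optimal for \eqref{eq:design}.
\begin{enumerate}
\item[a)] If $\ktrust\leq\Gamma(\Stask)$, then an aware subset of $\K$ of least cardinality is optimal for \eqref{eq:design}.
\item[b)] For every $\ktrust$, the interface $\Ssub$ is feasible, and
\[
|\Ssub|\leq\bigl(1+\ln(\ktrust/\delta)\bigr)|\mcS^\ast|\leq\bigl(1+\ln\Gamma(\All)\bigr)|\mcS^\ast|.
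\]
\end{enumerate}
\end{prop}

Since $\ktrust\leq\Gamma(\All)$, part b) gives the bound of \cite[Prop.~4]{V}, with $\K$ in place of $\Sred$ and relative to the optimum of \eqref{eq:design}. Appendix~\ref{app:design} contains the proof.

\section{Implementation of the reduction}
\label{sec:impl}

\subsection{Computing $\Skeep$ via linear equations}

For each sensor $s$, choose a matrix $U_s$ whose columns are a basis of $\V_s$, and an $n\times n$ matrix $N_s$ with kernel $\V_s$. Some mask erases $s$ exactly when the equations
\begin{equation}
MU_t=U_t\quad(t\in\Stask),\qquad N_{s'}MU_{s'}=0\quad(s'\in\All),\qquad MU_s=0
\end{equation}
have a solution. These are $\mathcal{O}(|\All|n^2)$ linear equations in the $n^2$ entries of $M$. One Gaussian elimination per sensor therefore finds $\Skeep$, in a number of exact arithmetic operations polynomial in $n$ and $|\All|$. Together with Theorem~\ref{thm:main} and Corollary~\ref{corr:orig}, this solves Problem~\ref{prob:one}.

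\subsection{Computing the least enlargement of $\Sred$}
\label{sub:least}

Algorithm~1 of \cite{V} runs over the subsets of $\Sred$ and tests them for awareness. A second test per subset is enough to detect whether an interface has been missed. Algorithm~\ref{algo:least} uses this test to solve Problem~\ref{prob:two}.

\begin{algorithm}[ht]
\caption{Least lossless enlargement of $\Sred$}\label{algo:least}
\begin{algorithmic}[1]
\Require The sensors $\All$, the task sensors $\Stask$, and the index $\Gamma$
\Ensure A lossless set $\K$ and its aware subsets
\State $\K\gets\Sred$
\While{some $\mcP\subseteq\K$ is not aware, but $\mcP\cup(\All\setminus\K)$ is aware}\label{line:test}
\State $\mcS\gets$ a minimal aware subset of $\mcP\cup(\All\setminus\K)$\label{line:min}
\State $\K\gets\K\cup\mcS$
\EndWhile
\State\Return $\K$ and the aware subsets of $\K$ found in the last evaluation of line~\ref{line:test}
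\end{algorithmic}
\end{algorithm}

\begin{prop}[\textbf{Correctness and cost of Algorithm~\ref{algo:least}}]\label{prop:algo}
Algorithm~\ref{algo:least} returns $\K=\Sred\cup\Suse$, the smallest lossless set containing $\Sred$, after at most $2^{|\K|+2}+|\All|^2$ awareness tests. It stops at the first evaluation of line~\ref{line:test} if and only if \cite[Thm.~1]{V} holds for the given instance.
\end{prop}
\begin{proof}
The set $\mcS$ in line~\ref{line:min} is not contained in $\K$, since otherwise $\mcS\subseteq\mcP$ and $\mcP$ would be aware. So each iteration enlarges $\K$, and adds only useful sensors. At termination, take any aware $\mcS$, and put $\mcP=\mcS\cap\K$. Then $\mcP\cup(\All\setminus\K)\supseteq\mcS$ is aware, and the stopping rule shows that $\mcP$ is aware. Hence $\K$ is lossless, and $\K=\Sred\cup\Suse$ by Lemma~\ref{lem:useful}. By the same lemma, this set equals $\Sred$ exactly when $\Sred$ is lossless.

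When the current set has $j$ elements, line~\ref{line:test} takes at most $2^{j+1}$ tests, and no value of $j$ occurs twice. Line~\ref{line:min} runs at most $|\All|$ times. Each run tries to delete each sensor once, and so takes at most $|\All|$ tests. Summing gives the bound.
\end{proof}

By Theorem~\ref{thm:main} and Corollary~\ref{corr:orig}, the output satisfies $\Sred\subseteq\K\subseteq\Skeep$. Computing $\Skeep$ thus bounds the cost of the enumeration in advance.

\section{Application: Power grid models}
\label{sec:app}

The case study in \cite[Sec.~5]{V} uses linearized swing dynamics on the IEEE 118-bus grid, with the generator phases $\theta_i$ as sensors. In its first three configurations, every phase has relative degree two. Then $\V_{\theta_i}=\spn\{\theta_i,\omega_i\}$, where $\omega_i=\dot\theta_i$. These are coordinate subspaces, so Corollary~\ref{corr:orig}a justifies the reduction used there.

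In the fourth configuration, some generators have no input. The original statement can fail for such networks. Consider three generators in a line, with no input at the middle one:
\begin{align*}
\dot\omega_1&=-\omega_1+\theta_2-\theta_1+u_1,\\
\dot\omega_2&=-\omega_2+\theta_1-2\theta_2+\theta_3,\\
\dot\omega_3&=-\omega_3+\theta_2-\theta_3+u_3.
\end{align*}
Let $\All=\{\theta_1,\theta_2,\theta_3\}$ and $\Stask=\{\theta_1\}$. The relative degrees are $2$, $4$, and $2$, and
\[
\W=\spn\{\theta_1,\omega_1\},\qquad
\V_{\theta_2}=\spn\{\theta_2,\omega_2,\theta_1+\theta_3,\omega_1+\omega_3\},\qquad
\V_{\theta_3}=\spn\{\theta_3,\omega_3\}.
\]
Hence $\Sred=\{\theta_1\}$, although $\{\theta_2,\theta_3\}$ is aware. Algorithm~\ref{algo:least} detects this at $\mcP=\emptyset$ and returns $\K=\All$.

We have not recomputed the fourth configuration of the 118-bus grid. The error does not affect the feasibility of the interfaces reported for it. Their guarantees at high and moderate trust need a further check, for instance by line~\ref{line:test} of Algorithm~\ref{algo:least}.

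\section{Conclusion}
\label{sec:conc}

Comparing each sensor separately with the task does not suffice to decide which sensors matter for situation awareness, and \cite[Thm.~1]{V} is false as stated. Its conclusion holds for every system and task once a sensor is set aside only when a mask erases it, and the proof amounts to the equation $w=Mw$. The original statement follows when the sensor subspaces are spanned by subsets of one basis. For an arbitrary instance, Algorithm~\ref{algo:least} either confirms the original statement or finds the least enlargement that repairs it.

\appendix

\section{Proof of Proposition~\ref{prop:one}}
\label{app:one}

Here $\V_\mcS=\spn\mcS$. A \emph{circuit} is a minimal linearly dependent set of sensors. We first show that if a circuit $\mcC$ contains a useful sensor, then every $f\in\mcC$ is useful. Among the minimal aware interfaces that meet $\mcC$, choose $\mcS$ with $|\mcS\setminus\mcC|$ least. We may assume $f\notin\mcS$. Put $\mathcal{I}=(\mcS\cup\mcC)\setminus\{f\}$, which contains $\mcS$.

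The set $\mathcal{I}$ is independent. If not, extend $\mcC\setminus\{f\}$ within $\mathcal{I}$ to a basis of $\V_{\mathcal{I}}$. This basis is aware and omits a member of $\mcS\setminus\mcC$. It therefore contains a minimal aware $\mcS'$ with $\mcS'\setminus\mcC\subsetneq\mcS\setminus\mcC$. By the choice of $\mcS$, the set $\mcS'$ misses $\mcC$. Then $\mcS'\subsetneq\mcS$, contrary to minimality.

Now pick $e\in\mcS\cap\mcC$. The set $(\mcS\cup\mcC)\setminus\{e\}$ spans $\V_{\mcS\cup\mcC}$, so it contains a minimal aware $\mcS''$. If $f\notin\mcS''$, then $\mcS$ and $\mcS''$ both lie in $\mathcal{I}$, and independence gives
\[
\W\subseteq\V_\mcS\cap\V_{\mcS''}=\V_{\mcS\cap\mcS''}\subseteq\V_{\mcS\setminus\{e\}},
\]
again contrary to minimality. So $f\in\mcS''$, and $f$ is useful.

Choose maximal independent subsets of $\Suse$ and of $\All\setminus\Suse$. No circuit meets both, so their union is independent, and
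\begin{equation}\label{eq:split}
\V_{\Suse}\cap\V_{\All\setminus\Suse}=\{0\}.
\end{equation}
Also $\W\subseteq\V_{\Suse}$, because $\Stask$ contains a minimal aware interface. The projection onto $\V_{\Suse}$ along a complement containing $\V_{\All\setminus\Suse}$ is thus a mask that erases every sensor outside $\Suse$. Hence $\Skeep\subseteq\Suse$, and Theorem~\ref{thm:main} and Lemma~\ref{lem:useful} give equality.

Finally, if $\Sred$ is lossless, then $\Suse\subseteq\Sred\subseteq\Skeep=\Suse$, and \eqref{eq:split} is condition b). The converse is Corollary~\ref{corr:orig}.\qed

\section{Proof of Proposition~\ref{prop:design}}
\label{app:design}

The set $\mcP=\mcS^\ast\cap\K$ is aware because $\K$ is lossless. If $\ktrust\leq\Gamma(\Stask)$, then every aware interface is feasible, and a) follows from $|\mcP|\leq|\mcS^\ast|$.

For b), every run ends at a feasible interface. We bound the run that starts from $\mcP$ by the usual covering argument \cite{Wolsey}. If it takes no step, then $|\Ssub|\leq|\mcP|\leq|\mcS^\ast|$. Otherwise it takes $g\geq1$ steps, and $q=|\mcS^\ast\setminus\mcP|\geq1$. Let $\mcS_i$ be the interface after $i$ steps, and put $d_i=\ktrust-\Gamma(\mcS_i)$.

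For $i<g$, the images in $\mathbb{R}^n/\V_{\mcS_i}$ of the $q$ spaces $\V_s$ with $s\in\mcS^\ast\setminus\mcP$ span a space of dimension at least $d_i>0$. One of these images has dimension at least $d_i/q$, so the greedy choice gives $d_{i+1}\leq(1-1/q)d_i\leq e^{-1/q}d_i$. Therefore
\[
\delta\leq d_{g-1}\leq\ktrust\,e^{-(g-1)/q},
\qquad\text{and so}\qquad
g\leq1+q\ln(\ktrust/\delta)\leq q\bigl(1+\ln(\ktrust/\delta)\bigr).
\]
Since $|\Ssub|\leq|\mcP|+g$ and $|\mcS^\ast|=|\mcP|+q$, the first inequality of b) follows. The second holds because $\delta\geq1$ and $\ktrust\leq\Gamma(\All)$.\qed

\begin{thebibliography}{99}

\bibitem{Endsley}
M.~Endsley, ``Toward a theory of situation awareness in dynamic systems,'' \emph{Human Factors}, vol.~37, pp. 32--64, 1995.

\bibitem{EO11}
N.~Eskandari and M.~Oishi, ``Computing observable and predictable subspaces to evaluate user-interfaces of LTI systems under shared control,'' in \emph{IEEE Conf. Syst., Man and Cybernetics}, 2011, pp. 2803--2808.

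\bibitem{ACC16}
A.~Vinod, T.~Summers, and M.~Oishi, ``User-interface design for MIMO LTI human-automation systems through sensor placement,'' in \emph{Proc. Amer. Ctrl. Conf.}, 2016, pp. 5276--5283.

\bibitem{V}
A.~Vinod, A.~Thorpe, P.~Olaniyi, T.~Summers, and M.~Oishi, ``Trust-based user-interface design for human-automation systems,'' arXiv:2004.07176, April 2020.

\bibitem{Summers}
T.~Summers, F.~Cortesi, and J.~Lygeros, ``On submodularity and controllability in complex dynamical networks,'' \emph{IEEE Trans. Control of Network Syst.}, vol.~3, no.~1, 2016.

\bibitem{Montanari}
A.~Montanari, C.~Duan, L.~Aguirre, and A.~Motter, ``Functional observability and target state estimation in large-scale networks,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~119, 2022; arXiv:2201.07256.

\bibitem{CDT}
C.~Commault, J.-M.~Dion, and D.~H.~Trinh, ``Observability preservation under sensor failure,'' \emph{IEEE Trans. Automatic Control}, vol.~53, no.~6, pp. 1554--1559, 2008.

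\bibitem{Dedekind}
R.~Dedekind, ``\"Uber die von drei Moduln erzeugte Dualgruppe,'' \emph{Math. Ann.}, vol.~53, pp. 371--403, 1900.

\bibitem{CM}
A.~Chandra and P.~Merlin, ``Optimal implementation of conjunctive queries in relational data bases,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1977, pp. 77--90.

\bibitem{Whitney}
H.~Whitney, ``On the abstract properties of linear dependence,'' \emph{Amer. J. Math.}, vol.~57, pp. 509--533, 1935.

\bibitem{Lehman}
A.~Lehman, ``A solution of the Shannon switching game,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~12, pp. 687--725, 1964.

\bibitem{Damaschke}
P.~Damaschke, ``Adaptive versus nonadaptive attribute-efficient learning,'' \emph{Machine Learning}, vol.~41, pp. 197--215, 2000.

\bibitem{BC}
N.~Bshouty and A.~Costa, ``Exact learning of juntas from membership queries,'' arXiv:1706.06934, 2017.

\bibitem{Wolsey}
L.~Wolsey, ``An analysis of the greedy algorithm for the submodular set covering problem,'' \emph{Combinatorica}, vol.~2, no.~4, pp. 385--393, 1982.

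\end{thebibliography}
\end{document}
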